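\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}

\title{One-sided approximate trace reconstruction of random strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase and Peres showed that a constant number of traces determines a uniformly random $n$-bit string $x$ to within edit distance $\ep n$. Such an approximation may omit bits of $x$ and may contain false bits. We show that, with a constant number of traces, neither kind of error can be avoided. Fix the deletion probability $q\in(0,1)$. For fixed $1<\beta<3/2$, finding a supersequence of $x$ of length $\beta n$ takes $\Theta(\log n)$ traces. For fixed $\max(1-q,1/2)<\alpha<1$, finding a subsequence of $x$ of length $\alpha n$ takes $\Theta(\log n)$ traces if $q>1/2$, and $\Theta(\log n/\log\log n)$ traces if $q<1/2$. The constants $3/2$ and $\max(1-q,1/2)$ are attained asymptotically with at most one trace. The upper bounds concern the number of traces, not running time.
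\end{abstract}

\maketitle

\section{Introduction}

Fix $q\in(0,1)$ and put $p=1-q$. The deletion channel reads a binary string $x$ and keeps each bit with probability $p$, independently of the others. The kept bits, in their original order, form a \textit{trace} of $x$. Thus $010$ is a possible trace of $00110$. Trace reconstruction asks how many independent traces are needed to learn $x$.

If $x$ is uniform in $\{0,1\}^n$, learning it exactly takes $\widetilde\Omega(\log^{5/2}n)$ traces \cite{chase}. Chase and Peres \cite{cp} proved that the dependence on $n$ disappears if one settles for a string within edit distance $\ep n$ of $x$.

Such a string can be wrong in two ways: it can omit bits, and it can contain false ones. It is tempting to trade one kind of error for the other. Discarding the doubtful parts of the approximation ought to leave a long subsequence of $x$. Replacing them by copies of $0101\cdots01$ ought to give a short supersequence. We ask whether the theorem of \cite{cp} can be strengthened in either way.

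\begin{definition}
Write $u\preceq v$ if $u$ is a subsequence of $v$. A string $y$ is a \textit{one-sided approximation} of $x$ if $y\preceq x$ or $x\preceq y$. In that case the edit distance between $x$ and $y$ is the difference of their lengths.
\end{definition}

Some one-sided approximations are trivial. With high probability, a random $x$ is a subsequence of an alternating string of length $(3/2+o(1))n$. It contains a string of $(1/2-o(1))n$ zeros, and it contains its own trace, of length $(p+o(1))n$. Put $p_*=\max(p,1/2)$. Our main theorem says that a constant number of traces cannot improve on $3/2$ or on $p_*$.

\begin{theorem}\label{lower}
For all $q\in(0,1)$ and $\ep>0$, there is $c>0$ such that the following holds for all large $n$. Let $x$ be uniform in $\{0,1\}^n$, and let the string $y$ be any function of $T$ independent traces of $x$. In each of the cases below, the stated event has probability at most $\exp(-n^{1/40})$.
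\begin{enumerate}
\item[(a)] $T\le c\log n$, and the event is that $x\preceq y$ and $|y|\le(\frac32-\ep)n$.
\item[(b)] $T\le c\log n/\log\log n$, and the event is that $y\preceq x$ and $|y|\ge(p_*+\ep)n$.
\item[(c)] $q>\frac12$, $T\le c\log n$, and the event is that $y\preceq x$ and $|y|\ge(\frac12+\ep)n$.
\end{enumerate}
\end{theorem}

For example, at deletion probability $0.01$, a million traces yield asymptotically no longer a subsequence than one trace does, and no shorter a supersequence than zero traces do.

None of the three bounds on $T$ can be raised by more than a constant factor.

\begin{theorem}\label{upper}
For all $q,\ep,\delta\in(0,1)$, there is $C$ such that the following holds for all large $n$ and $x$ uniform in $\{0,1\}^n$.
\begin{enumerate}
\item[(a)] From $C\log n$ traces one can compute strings $y^-,y^+$ that, with probability at least $1-\delta$, satisfy $y^-\preceq x\preceq y^+$, $|y^-|\ge(1-\ep)n$ and $|y^+|\le(1+\ep)n$.
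\item[(b)] If $q<\frac12$, then $C\log n/\log\log n$ traces suffice to compute such a $y^-$.
\end{enumerate}
\end{theorem}

So for fixed $q$, $\alpha$, $\beta$ and any fixed success probability in $(0,1)$, the number of traces needed is as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & $q<1/2$ & $q>1/2$\\ \hline
supersequence of length $\beta n$, $1<\beta<3/2$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
subsequence of length $\alpha n$, $p_*<\alpha<1$ & $\Theta(\log n/\log\log n)$ & $\Theta(\log n)$
\end{tabular}
\end{center}

The first row also holds at $q=1/2$. For the second row at $q=1/2$, we only place the answer between the two orders shown. The algorithm behind Theorem \ref{upper} is an exhaustive search.

The obstruction does not come from demanding that one kind of error be entirely absent. In Section \ref{application} we show that a constant number of traces still cannot improve on $3/2$ or $p_*$ if $o(n)$ errors of that kind are allowed.

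\section{Related Work}

For exact reconstruction of a random string, Peres and Zhai \cite{pz} gave a subpolynomial upper bound when $q<1/2$. Holden, Pemantle, Peres, and Zhai \cite{hppz} obtained $\exp(O(\log^{1/3}n))$ for all $q$, and Rubinstein \cite{rub} obtained $\exp(\widetilde O(\log^{1/5}n))$. For worst-case strings, Burudgunte, Valiant, and Wang \cite{bvw} recently gave a quasipolynomial upper bound, and the preprint \cite{oai} gives a superpolynomial lower bound. By the lower bound of Chase \cite{chase}, Theorem \ref{upper} cannot follow from any result on exact reconstruction.

Davies, R\'acz, Rashtchian, and Schiffer \cite{drrs} studied approximate reconstruction in edit distance. Random strings were treated in \cite{cp}, by Chakraborty, Das, and Krauthgamer \cite{cdk}, and by Chen, De, Lee, Servedio, and Sinha \cite{few,one}. In particular, \cite{few} shows that the best edit distance from $T=O(1/q)$ traces is $n(qT)^{\Theta(T)}$. These works allow errors of both kinds, so by \cite{cp} their lower bounds for random strings cannot grow with $n$ when $q$ and $\ep$ are fixed. We know of no earlier lower bound growing with $n$ for the one-sided problem.

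The longest common subsequence of many \textit{independent} random strings has length about $n/2$. See Jiang and Li \cite{jl}, who also treat supersequences, and Li, Ren, and Wen \cite{lrw}. The heart of our lower bound is an analogue for many different alignments with \textit{one} random string, where the usual union bound is not available.

We borrow several ideas. The role of $q=1/2$ in greedy matching appears in \cite{pz}. Comparing sums over blocks is the basis of the alignment tests in \cite{hppz} and \cite{cp}. Extrapolation in the deletion probability is used in \cite{smooth}. Our proofs rely only on standard facts from probability and analysis.

\section{Notation}

For an interval $I=(a,b]$ of integers, we write $u[I]=u(a,b]=u_{a+1}\cdots u_b$, and call this a \textit{substring} of $u$. Non-integer endpoints are rounded down. The edit distance $d_e$ counts insertions and deletions. The constants $C,c>0$ may change from line to line and never depend on $n$ or $T$.

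A \textit{configuration} is a pair $(x,R)$, where $x$ is a string and $R\in\{0,1\}^{T\times|x|}$ records which bits are kept in each trace. Its traces are $U_1,\dots,U_T$. We write $U_t\langle I\rangle$ for the part of $U_t$ that comes from $x[I]$.

\section{Sketch of Argument}

The lower bound has two ingredients. Consider the subsequence problem, and embed $y$ into $x$ greedily.

The first ingredient is that the embedding is fragile. If $y$ beats the trivial rate, then obstructing a bounded number of well-chosen places makes the embedding fail. Otherwise $y$ would have many separated fast embeddings in one random string. The distances between them would span many scales, and each scale would use up a fixed share of the entropy of $y$. This is done in Sections \ref{traps} and \ref{trapanalysis}.

The second ingredient is that the traces cannot rule out an obstruction. In cases (a) and (c), one can be hidden at a cost of $e^{-O(T)}$ in probability. In case (b) it must slow down $y$ and leave room for all $T$ traces, so we give it length of order $\log T$ and pay $e^{-O(T\log T)}$. There are nearly $n$ disjoint fatal sets of places, and one of them will be obstructed. This is done in Sections \ref{cells} and \ref{cellanalysis}.

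For the upper bound, we list all configurations that produce the observed traces and have typical deletion patterns. We show that the listed strings agree with $x$ in most places. With $C\log n$ traces, these places are the same for the whole list. With fewer traces and $q<1/2$, we use the fact that most stretches of length $c\log T$ survive intact in some trace.

\section{Traps}\label{traps}

Fix a small $\ep>0$, with $p_*+2\ep<1$. Let $z\in\{0,1\}^N$ be divided into \textit{blocks} $z^1,\dots,z^{N/L}$ of length $L$, and let $y$ have length $m$. A pointer into $y$ starts at $0$ and is moved by each block in turn. Each block is \textit{ordinary}, \textit{free} or \textit{trapped}. There are two modes.

In \textit{subsequence mode} we assume $(p_*+\ep)N\le m\le2N$, and put
$$\varphi_v(j)=\max\{j'\le m: y(j,j']\preceq v\},\qquad d=\lfloor(p_*+\ep/4)L\rfloor.$$
Larger pointers are \textit{better}, and $y$ \textit{survives} if the pointer ends at $m$.

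In \textit{supersequence mode} we assume $L=1$ and $m\le(3/2-\ep)N$, and put
$$\varphi_v(j)=\min\{j': v\preceq y(j,j']\}.$$
The minimum of the empty set, and every value above $m$, is read as $\infty$. Smaller pointers are better, and $y$ survives if the final pointer is finite.

Block $b$ sends the pointer $j$ to the value in the table.
\begin{center}
\begin{tabular}{l|c|c|c}
 & ordinary & free & trapped\\ \hline
subsequence mode & $\varphi_{z^b}(j)$ & $\min(j+2L,m)$ & $\min(\varphi_{z^b}(j),j+d)$\\
supersequence mode & $\varphi_{z^b}(j)$ & $j+1$ & $\max(\varphi_{z^b}(j),j+2)$
\end{tabular}
\end{center}
We have $\varphi_{vv'}=\varphi_{v'}\circ\varphi_v$. All the maps are monotone, so trapping an ordinary block never improves the final pointer.

\begin{proposition}\label{kill}
There are $\eta\in(0,\ep)$ and $k$, not depending on $N$ or $L$, such that the following holds in either mode. Let $N$ be large, $L\le\log N$, and $z$ uniform. With probability at least $1-\exp(-N^{1/30})$, the string $z$ has this property: for every $y$, every choice of free blocks, and every set $Z$ of at most $\eta N/L$ blocks containing the free ones, one can trap at most $k$ blocks outside $Z$ so that $y$ does not survive.
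\end{proposition}

\section{Analysis of Traps}\label{trapanalysis}

Extend $z$ to a uniformly random two-sided sequence. Say that a string $w$ of length $h$ \textit{fits at} $a\in\mathbb Z$ if
\begin{itemize}
\item in subsequence mode, some deletion of at most $\gamma h$ bits from $w$ gives a subsequence of $z(a,a+(2-\ep)h]$;
\item in supersequence mode, some deletion of at most $\gamma h$ bits from the string $z(a,a+(\frac23+\frac\ep5)h]$ gives a subsequence of $w$.
\end{itemize}
A fixed string of length $s$ is a subsequence of a uniform one of length $s'$ with probability $\PP(\mathrm{Bin}(s',\frac12)\ge s)$. A uniform string of length $s$ is a subsequence of a fixed one of length $s'$ with probability at most $\PP(s+\mathrm{Bin}(s,\frac12)\le s')$. Both facts follow from greedy embedding. By Hoeffding's inequality and a union bound over the deletions, we may fix $\gamma,\kappa\in(0,1)$, depending on $\ep$, so that for all large $h$ and all $w,a$,
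\begin{equation}\label{fit}
\PP(w\text{ fits at }a)\le2^{-\kappa h}.
\end{equation}
Put $\Lambda=3/\gamma$ and $\eta=\ep/(8\Lambda)$. Let $h_0\in[C_0L,2C_0L)$ and $h_1\in(\ep N/16,\ep N/8]$ be powers of two, where $C_0=C_0(\ep)$ is large. A \textit{scale} is a power of two in $[h_0,h_1]$.

We define a score that rewards a string for fitting at many scales. Fix a parity, and call the scale $h$ \textit{active} if $\log_2h$ has that parity. Start with $S_{h_0/2}\equiv0$ and $\zeta_{h_0/2}=1$. For a scale $h$, an integer $a$, and $w=w'w''$ with $|w'|=|w''|=h/2$, let
$$S_h^*(a,w)=\max_{|a'-a|\le3h}S_{h/2}(a',w')+\max_{|a''-a|\le3h}S_{h/2}(a'',w'')+h\,\chi_h(a,w).$$
Here $\chi_h(a,w)=1$ if $h$ is active and $w$ fits at some $a^*$ with $40h\le|a^*-a|\le100h$, and $\chi_h(a,w)=0$ otherwise. Put $\zeta_h=2^{\sqrt h}h^4\zeta_{h/2}^2$. Call $(a,h)$ \textit{exceptional} if
\begin{equation}\label{moment}
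2^{-h}\sum_{w\in\{0,1\}^h}2^{\kappa S^*_h(a,w)}>\zeta_h.
\end{equation}
Set $S_h(a,\cdot)=0$ if $(a,h)$ is exceptional, and $S_h(a,\cdot)=S_h^*(a,\cdot)$ otherwise. A block is \textit{irregular} if, for either parity, it is within distance $4h$ of some $a$ with $(a,h)$ exceptional.

\begin{lemma}\label{score}
We always have $0\le S_h\le2h/\kappa$. With probability at least $1-\exp(-N^{1/30})$, at most $\eta N/L$ blocks are irregular.
\end{lemma}

\begin{proof}
By construction, $2^{-h}\sum_w2^{\kappa S_h(a,w)}\le\zeta_h$ for every $a$. Also $h^{-1}\log_2\zeta_h$ is the sum of $(\sqrt{s}+4\log_2s)/s$ over scales $s\le h$, which is at most $1$ for large $C_0$. This gives the first claim.

By induction, $S_h(a,\cdot)$ and the event \eqref{moment} depend only on the bits within $102h$ of $a$ if $h$ is active, and within $54h$ if it is not. So for active $h$, the two maxima depend only on bits within $30h$ of $a$, whereas $\chi_h$ depends only on bits at distance at least $38h$. By \eqref{fit}, $\EE\,2^{\kappa h\chi_h(a,w)}\le1+200h$. Bounding each maximum of exponentials by a sum, we see that the left side of \eqref{moment} has mean at most
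$$(7h\,\zeta_{h/2})^2(1+200h)\le h^4\zeta_{h/2}^2.$$
The same bound holds for inactive $h$. Hence $(a,h)$ is exceptional with probability at most $2^{-\sqrt h}$.

Except with probability $N^{O(1)}2^{-N^{1/20}}$, scales above $N^{1/10}$ make no block irregular. The proportion of blocks made irregular by the other scales has mean at most $\sum_h20h2^{-\sqrt h}\le\eta/2$. It is a function of $O(N)$ bits, each of which can change it by $O(N^{-9/10})$. The bounded differences inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kill}]
Suppose that at most $\eta N/L$ blocks are irregular, and that $y$ survives every set of at most $k$ traps outside $Z$. Call a block \textit{excluded} if it is irregular or lies in $Z$. Put $\rho=p_*+\ep/2$ in subsequence mode and $\rho=3/2-\ep/2$ in supersequence mode.

\textit{Step 1: $k$ routes.} For $1\le r\le k$, let $F_r(b)$ be the worst pointer after $b$ blocks that can be obtained with at most $r$ traps outside $Z$. It is finite and nondecreasing in $b$. It cuts a prefix of $y$, of length $m_r=F_r(N/L)$, into pieces
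$$w_{r,b}=y(F_r(b-1),F_r(b)].$$
We call this \textit{route} $r$. The pointer $F_r(b)$ is no better than the image of $F_r(b-1)$ under the untrapped block $b$. So in subsequence mode, $m_r=m$, $|w_{r,b}|\le2L$, and $w_{r,b}\preceq z^b$ for $b\notin Z$. In supersequence mode, $m_r\le m$, $|w_{r,b}|\ge1$, and $z^b\preceq w_{r,b}$ for $b\notin Z$.

Say route $r$ is \textit{fast} at $b\notin Z$ if $|w_{r,b}|\ge\rho L$ in subsequence mode, or $|w_{r,b}|=1$ in supersequence mode. For $r<r'$, spending one more trap on $b$ shows that $F_{r'}(b)\le F_r(b-1)+d$ in the first mode, and $F_{r'}(b)\ge F_r(b-1)+2$ in the second. If $r'$ is fast at $b$, it follows that $|F_{r'}(b-1)-F_r(b-1)|\ge\ep L/4$. Fast pieces have length at most $L$. Therefore
\begin{equation}\label{separated}
\text{an index of $y$ lies in $w_{r,b}$ for at most $1+4/\ep$ routes $r$ fast at $b$.}
\end{equation}

\textit{Step 2: indices at which a route is fast on all scales.} Put $a_r(0)=0$. If the index $j$ lies in $w_{r,b}$, put
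$$a_r(j)=L(b-1)+L\,\frac{j-F_r(b-1)}{|w_{r,b}|},\qquad s_r(j)=a_r(j)-a_r(j-1).$$
Then $s_r(j)\ge L/|w_{r,b}|$, with equality in supersequence mode. Let $e_r(j)=\min(1,L/|w_{r,b}|)$ if $b$ is excluded, and $e_r(j)=0$ otherwise. Define
$$g_r(j)=\pm\bigl(1-\rho s_r(j)\bigr)-\Lambda e_r(j),$$
with the plus sign in subsequence mode and the minus sign in supersequence mode. The first term is at most $1$ and has sum at least $\ep N/2$. Also $\sum_je_r(j)\le2\eta N$. Hence $\sum_jg_r(j)\ge\ep N/4$.

A \textit{dyadic} interval has the form $(j_0,j_0+h]$, where $h$ is a power of two dividing $j_0$. Call $j$ \textit{good for $r$} if every dyadic interval $J\ni j$ with $1\le|J|\le h_1$ lies in $(0,m_r]$ and has $\sum_Jg_r\ge0$. The other indices make up disjoint intervals with negative sum and a final interval of length less than $h_1$. So at least $\ep N/8$ indices are good for $r$.

Let $j$ be good for $r$ and lie in $w_{r,b}$. From $g_r(j)\ge0$, the block $b$ is not excluded and $r$ is fast at $b$. Next, let $J=(j_0,j_0+h]\ni j$ be dyadic with $h$ a scale, and put $\Delta=a_r(j_0+h)-a_r(j_0)$. We claim that
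\begin{equation}\label{goodfit}
\Delta\le2h,\quad\text{and $y[J]$ fits at some integer within $3h$ of $a_r(j)$.}
\end{equation}
In both modes, $\sum_Je_r\le h/\Lambda$. In subsequence mode, $\Delta\le h/\rho$, and at most $2h/\Lambda\le\gamma h$ indices of $J$ belong to excluded blocks. The rest of $y[J]$ embeds in a stretch of blocks of total length at most $\Delta+2L\le(2-\ep)h$, and $y[J]$ fits at the start of that stretch. In supersequence mode, $h/\rho\le\Delta\le h$. At least $\Delta-2\ge(\frac23+\frac\ep5)h$ consecutive blocks have their pieces inside $J$, and at most $h/\Lambda$ of them are excluded. Again $y[J]$ fits at the start of these blocks. This proves \eqref{goodfit}.

\textit{Step 3: a route sees the others at few scales.} For $j$ good for $r$, let $\nu_r(j)$ count the scales $h$ such that
$$46h<|a_{r'}(j)-a_r(j)|\le92h$$
for some $r'$ for which $j$ is also good. Put $\nu_r(j)=0$ for other $j$. We claim that
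\begin{equation}\label{few}
\sum_j\nu_r(j)\le8N/\kappa\qquad\text{for each }r.
\end{equation}
Fix a parity. For dyadic $J=(j_0,j_0+h]\subseteq(0,m_r]$ with $h$ a scale, put $A_J=\lfloor a_r(j_0)\rfloor$. We show by induction on $h$ that $S_h(A_J,y[J])$ is at least the contribution to $\sum_{j\in J}\nu_r(j)$ of the active scales up to $h$.

This is trivial if $J$ has no index good for $r$. Otherwise, by \eqref{goodfit}, $A_J$ is within $4h$ of a block that is not irregular, so $S_h(A_J,\cdot)=S^*_h(A_J,\cdot)$. For each half $J'$ of $J$ we have $|A_{J'}-A_J|\le3h$, so the two maxima account for the scales below $h$. The scale $h$ contributes at most $|J|=h$. If it contributes at all, then \eqref{goodfit} for $r'$ shows that $y[J]$ fits at distance between $40h$ and $98h$ from $A_J$, so $\chi_h(A_J,y[J])=1$. This completes the induction. Now use $S_{h_1}\le2h_1/\kappa$, and sum over the intervals of length $h_1$ and the two parities. As $m_r\le2N$, we get \eqref{few}.

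\textit{Step 4: many routes force many scales.} Fix $j$, and consider the multiset of points $a_r(j)$ over those $r$ for which $j$ is good. Split it at the midpoint of its convex hull, and repeat in each part, stopping when a part has diameter at most $100h_0$. By \eqref{separated}, each final part has at most $C_1=C_1(\ep)$ points. So for any $D$, all but $C_12^D$ of the points go through at least $D$ splits.

When a part of diameter $\Delta$ is split, each of its points is at distance between $\Delta/2$ and $\Delta$ from another point. Each split at least halves the diameter. Using every second split, a point that goes through $D$ splits has distances to other points in at least $D/2$ different ranges $(46h,92h]$, with $h\ge h_0$ a power of two. All distances are at most $N$, so at most $C_2=C_2(\ep)$ of these ranges have $h>h_1$. Summing over the at most $2N$ indices $j$ gives
$$\sum_{r,j}\nu_r(j)\ge\Bigl(\frac{k\ep N}8-2NC_12^D\Bigr)\Bigl(\frac D2-C_2\Bigr).$$
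Choose $D$ with $D/2-C_2>128/(\ep\kappa)$, and then $k\ge32C_12^D/\ep$. The right side exceeds $8kN/\kappa$, contradicting \eqref{few}.
\end{proof}

\section{Cells}\label{cells}

It is enough to prove Theorem \ref{lower} for small $\ep$, and with $2\ep$ in place of $\ep$. Extra traces can be ignored, so we take $T$ to be the largest allowed value; in particular $T\to\infty$. Take $\eta,k$ from Proposition \ref{kill}, and put $\sigma=\eta/8$. We use the following parameters, where $C_3=C_3(q,\ep)$ is large.
\begin{center}
\begin{tabular}{c|l|c|c}
case & mode & $L$ & $M$\\ \hline
(a) & supersequence & $1$ & $1$\\
(b) & subsequence & $\lceil C_3\log T\rceil$ & $L$\\
(c) & subsequence & $1$ & $T$
\end{tabular}
\end{center}

A \textit{cell} is a random configuration $(X,R)$. Its length is $M$ with probability $1-\sigma$, and is otherwise uniform in $\{1,\dots,2M\}$. Given the length, $X$ is uniform and the entries of $R$ are independent Bernoulli$(p)$ variables. The \textit{data} $\DD$ of the cell is its list of $T$ traces. A cell of length $M$ is \textit{standard}, and we divide it into blocks of length $L$.

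The next lemma says that the data cannot rule out traps.

\begin{lemma}\label{hide}
One can declare some blocks of each standard cell \textup{eligible}, as a function of $(X,R)$, so that the expected proportion of ineligible blocks is at most $\sigma$ and the following holds. Fix $y$, a pointer $j$, and a nonempty set $\Omega$ of at most $k$ block indices. Let $E_\Omega$ be the event that the cell is standard and all blocks of $\Omega$ are eligible. On $E_\Omega$ one can define a string $X^\Omega$, of length between $1$ and $2M$, such that:
\begin{enumerate}
\item[(i)] $\varphi_{X^\Omega}(j)$ is no better than the pointer obtained by passing $j$ through $X$ with the blocks of $\Omega$ trapped;
\item[(ii)] $\PP(E_\Omega,\ X^\Omega=v\mid\DD)\le e^{C_4LT}\,\PP(X=v\mid\DD)$ for all $v$, where $C_4=C_4(q,\ep)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In cases (a) and (b) a standard cell is a single block. If $1\le|v|\le2L$ and $v$ contains every trace in $\DD$ as a subsequence, then
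$$\PP(X=v\mid\DD)\ge\frac{\sigma}{2L}4^{-L}(pq)^{2LT}\ge e^{-C_4LT}.$$
So for (ii) we only need $X^\Omega$ to contain all the traces.

In case (a), every block is eligible and $X^\Omega=X0$.

In case (b), the block is eligible if all its traces have length at most $d$. This fails with probability at most $Te^{-cL}\le\sigma$. If $\varphi_X(j)\le j+d$, put $X^\Omega=X$. Otherwise put
$$X^\Omega=\bar y_{j+1}\,y_{j+1}\,\bar y_{j+2}\,y_{j+2}\cdots\bar y_{j+d}\,y_{j+d},$$
where a bar denotes the opposite bit. This string contains every string of length at most $d$, and $\varphi_{X^\Omega}(j)=j+d$.

In case (c) we have $d=0$, so trapping a bit is the same as deleting it. Let $X^\Omega$ be $X$ with the positions in $\Omega$ deleted. Then (i) holds. For (ii) we must embed the traces in $X^\Omega$ without moving them much.

Extend the cell to the right by independent bits and retention variables. Let $s_1<s_2<\cdots$ be the positions kept in trace $t$. Put $s'_0=0$, and let $s'_r$ be the first position at least $\max(s_r,s'_{r-1}+1)$ that is not in $\Omega$ and carries the bit $X_{s_r}$. An \textit{excursion} begins at an index $r$ with $s'_{r-1}<s_r\in\Omega$, and includes the following indices $r'$ for as long as $s_{r'}\le s'_{r'-1}$. Its \textit{span} is the interval from $\omega=s_r$ to the last new position that it uses. Outside excursions, $s'_r=s_r$. An excursion from $\omega$ does not depend on the elements of $\Omega$ below $\omega$. Let $\ell_{t,\omega}$ be the largest length of its span over all sets $\Omega$ of size at most $k$ with minimum $\omega$, and let $\ell_{t,\omega}=0$ if trace $t$ does not keep $\omega$.

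Fix such a set, and reveal $X$ from left to right. During the excursion, the bit being sought has already been revealed. So the numbers of positions outside $\Omega$ scanned in successive searches are independent geometric variables of mean $2$, independent of $R$. At most $k$ further positions are skipped. The increments of $s_r$ are independent geometric variables of mean $1/p>2$. By Chernoff's bound, the number of indices in the excursion, and hence the length of its span, has an exponential tail. Whether that length exceeds $h$ depends on $\Omega$ only through $\Omega\cap[\omega,\omega+h]$. Thus
$$\PP(\ell_{t,\omega}>h)\le(h+1)^kCe^{-ch}.$$

Declare $\omega$ eligible if $\sum_t\ell_{t,\omega}\le C_5T$ and $\omega+\ell_{t,\omega}-1\le M$ for all $t$. This depends only on the cell. For large $C_5$, the first condition fails with probability at most $\sigma/2$, by Markov's inequality. The second fails for $O(\log T)=o(M)$ positions $\omega$ in expectation.

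On $E_\Omega$, the positions $s'_r$ define a configuration $(X^\Omega,R')$ with the same data. Given the data, the probability of a configuration of length $s$ is proportional to $\PP(|X|=s)\,2^{-s}q^{Ts}$. So $(X^\Omega,R')$ is at least $\sigma/(2M)$ times as likely as $(X,R)$. Moreover, $(X,R)$ can be recovered from $(X^\Omega,R')$, the deleted bits, the lengths of the spans, and the old retention variables on the spans. The lengths are at most $kT$ nonnegative integers with sum at most $kC_5T$. Hence the map is at most $2^{k+kT+2kC_5T}$-to-one, which gives (ii).
\end{proof}

\section{Analysis of Cells}\label{cellanalysis}

\begin{proof}[Proof of Theorem \ref{lower}]
By truncating or replacing outputs, we may assume that always $|y|=\lceil(p_*+2\ep)n\rceil$ in subsequence mode, and $|y|\le(3/2-2\ep)n$ in supersequence mode. \textit{Success} means $y\preceq x$ or $x\preceq y$, respectively.

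Draw independent cells until their total length is at least $n$. It equals $n$ with probability at least $\sigma/(2M)$, as one sees by considering the first time that at most $2M$ bits remain. Conditioned on this event, the concatenation is a uniform string of length $n$ with $T$ independent traces. So it suffices to prove, for each $B\in[n/(2M),n]$, that for $B$ independent cells,
\begin{equation}\label{goal}
\PP(\text{total length $n$, and success})\le\exp(-n^{1/35}).
\end{equation}
Put $N=BM$. If $|N-n|>2\sigma N$, then total length $n$ requires more than $2\sigma B$ nonstandard cells, which has probability at most $e^{-cB}$. So assume $|N-n|\le2\sigma N$. Then $|y|$ meets the requirements of Section \ref{traps}. We now drop the condition on the total length, and let $y$ be any function of the data of the $B$ cells that meets those requirements.

We compare the true pointer, which each cell moves by $\varphi_X$, with an artificial one. Form $z\in\{0,1\}^N$ by concatenating the cells, replacing each nonstandard cell by a fresh uniform string of length $M$. Then $z$ is uniform. Make all blocks of a cell free if the cell is nonstandard, or if an independent coin with probability $\sigma/(1+\sigma)$ comes up heads. Put
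$$\theta=\sigma M^{-k}e^{-C_4LT}.$$
For each cell, independently choose a set $\Omega$ of block indices. Each nonempty set of size at most $k$ gets probability $\theta$, and the remaining probability goes to $\emptyset$. If the cell is not free and $E_\Omega$ holds, trap the blocks of $\Omega$.

We claim that, given all the data, the probability of success is at most the probability that $y$ survives this artificial process. Given the data, $y$ is fixed and the cells are independent. Let $V_b(j)$ be the conditional probability that $y$ survives if the artificial pointer is at $j$ after $b$ cells. It is monotone in $j$.

Fix $b$ and $j$. If cell $b$ is standard, let $X'=X^\Omega$ when $\Omega\ne\emptyset$ and $E_\Omega$ holds, and let $X'=X$ otherwise. There are at most $M^k$ nonempty sets $\Omega$, so Lemma \ref{hide}(ii) gives
$$\PP(\text{standard},\ X'=v\mid\DD)\le(1+\sigma)\,\PP(X=v\mid\DD).$$
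Let $j^*$ be the image of $j$ under a free cell. Then $f(v)=V_b(j^*)-V_b(\varphi_v(j))$ is nonnegative whenever $1\le|v|\le2M$. By Lemma \ref{hide}(i),
$$V_b(j^*)-V_{b-1}(j)\le\frac1{1+\sigma}\,\EE\bigl[f(X')1_{\text{standard}}\mid\DD\bigr]\le\EE[f(X)\mid\DD].$$
That is, $\EE[V_b(\varphi_X(j))\mid\DD]\le V_{b-1}(j)$. So $V_b$, evaluated at the true pointer, is a supermartingale. This proves the claim.

The expected proportion of blocks that are free or ineligible is at most $3\sigma$. Except with probability $e^{-cB}+\exp(-N^{1/30})$, the actual proportion is at most $4\sigma=\eta/2$ and $z$ has the property in Proposition \ref{kill}. Assume this, and condition on everything except the sets $\Omega$.

Apply the proposition repeatedly. Each time, let $Z$ consist of the free blocks, the ineligible blocks, and all blocks of the cells met by earlier trap sets. We obtain $s=\lfloor\eta B/(2k)\rfloor$ sets of at most $k$ eligible blocks, no two meeting the same cell, such that $y$ cannot survive if any one of the sets is entirely trapped. These $s$ events are independent, and each has probability at least $\theta^k$.

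If the constant $c$ in the theorem is small enough, then $\theta^k\ge n^{-1/2}$ in all three cases. Since $M\le\log n$, the string $y$ survives with probability at most $\exp(-s\theta^k)\le\exp(-n^{1/3})$. This proves \eqref{goal}.
\end{proof}

\section{Test}

We turn to Theorem \ref{upper}. The auxiliary letters of Sections \ref{traps}--\ref{cellanalysis} are now free for other uses.

We need a test of whether two strings are traces of the same source. It must accept for \textit{every} source, because the strings that compete with $x$ need not look random.

\begin{lemma}\label{test}
There is a symmetric relation on strings, called \textup{matching}, with the following properties, where $C,c$ depend only on $q$.
\begin{enumerate}
\item[(i)] Two independent traces of any string of length $h$ match with probability at least $1-Ce^{-ch}$.
\item[(ii)] Independent uniform strings of lengths $h,h'$ match with probability at most $Ce^{-c(h+h')}$.
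\end{enumerate}
\end{lemma}

\begin{proof}
View bits as $\pm1$. Let $m$ be a large constant, $b=m^4$ and $h_*=mb$. For a standard normal $\mathcal N$, choose $\pi$ strictly between $\pi_1=\PP(|\mathcal N|\le1)$ and $\pi_2=\PP(|\mathcal N|\le q^{-1/2})$. Say that two strings of length at most $h_*$ \textit{agree} if each can be cut into $m$ parts, the $r$th ending within $b^{2/3}$ of $rpb$, so that for at least $\pi m$ values of $r$ the sums of the two $r$th parts differ by at most $\sqrt{2pb}$.

Take two traces of a string of length $h_*$, and cut them at the images of the multiples of $b$. Since $b^{2/3}=m^{8/3}$ and $\sqrt{h_*}=m^{5/2}$, these cuts are allowed with probability $1-o(1)$ as $m\to\infty$. Whatever the source, the $m$ differences are independent, and each is a sum of $b$ independent symmetric $\{0,\pm1\}$-valued variables of variance $2pq$. So each is small enough with probability $\pi_2+o(1)$. The traces therefore agree with probability at least $0.9$.

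Now take two independent uniform strings, and extend both randomly to length $2h_*$. Except with probability $\exp(-m^c)$, every substring of length at most $2b^{2/3}$ has sum at most $b^{2/5}$ in absolute value. In that case, agreement forces their sums over the fixed intervals $((r-1)pb,rpb]$ to differ by at most $\sqrt{2pb}+4b^{2/5}$ for at least $\pi m$ values of $r$. These events are independent and have probability $\pi_1+o(1)$. So for large $m$, the strings agree with probability at most $(2h_*+2)^{-10}$.

Say $u$ and $v$ match if, for some $s\ge0$, we can write $u=u^0u^1\cdots u^s$ and $v=v^0v^1\cdots v^s$, with all parts of length at most $h_*$, so that $u^r,v^r$ agree for at least $s/2$ values of $r\in\{1,\dots,s\}$. Hoeffding's inequality gives (i). In (ii), a given $s$ contributes at most $(h_*+1)^{2s}2^s(2h_*+2)^{-5s}\le2^{-s}$, and we must have $s+1\ge(h+h')/(2h_*)$.
\end{proof}

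We also need to pass from traces back to sources. For a measure $\mu$ on $\{0,1\}^{\mathbb N}$, let $\mu_s(w)$ be the $\mu$-integral of the probability that a trace with deletion probability $s$ begins with $w$.

\begin{lemma}\label{invert}
For every $\ell$ there are $M$ and $\theta\in(0,10^{-3})$ with the following property. If $\mu,\mu'$ have mass at most $1$, and $|\mu_q(w)-\mu'_q(w)|\le40\theta$ whenever $|w|\le M$, then $\sum_{|w|=\ell}|\mu_0(w)-\mu'_0(w)|\le1/10$.
\end{lemma}

\begin{proof}
Each $\mu_s(w)$ is weakly continuous in $\mu$. If the lemma fails, compactness gives $\mu,\mu'$ with $\mu_q=\mu'_q$ but $\mu_0(w)\ne\mu_0'(w)$ for some $w$ of length $\ell$. Deleting further bits shows that $\mu_s=\mu'_s$ for all $s\in[q,1)$. But
$$\mu_s(w)=(1-s)^\ell\sum_{i_1<\dots<i_\ell}s^{i_\ell-\ell}\,\mu\{x:x_{i_1}\cdots x_{i_\ell}=w\}$$
is analytic for $|s|<1$. So equality also holds at $s=0$, a contradiction.
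\end{proof}

\section{Reconstruction Algorithm}

We choose constants in the following order. Let $\eta\le1/20$ be small, with $1/\eta$ an integer. Let $K$ be a large integer, $K'=\lceil4K/p\rceil$ and $\ell=2K'/\eta$. Take $M,\theta$ from Lemma \ref{invert}. Let $H\ge\max(M,2\ell)$ be a large integer, and $G=\lceil10H/p\rceil$. Write $\theta_K=10^{-3}$ and $\theta_H=\theta$. We take $T$ even, and of the order stated in Theorem \ref{upper}. Put $W=1$ in part (a). In part (b), put
$$D_0=\lfloor\tfrac14\log_2T\rfloor,\qquad W=\lfloor\eta D_0\rfloor.$$
In both parts, choosing $C$ large makes $WT$ as large a multiple of $\log n$ as we wish.

Consider a configuration of length $n$. A \textit{cut} is an integer $a\in[0,n]$, and $N_t(a)=|U_t\langle(0,a]\rangle|$. The interval $(b,b']$ \textit{covers} $a$ if $b\le a\le b'$. A \textit{pair} is an ordered pair of distinct indices in $\{1,\dots,T\}$.

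An interval $I$ is \textit{bad} for the pair $(t,t')$ if $U_t\langle I\rangle$ and $U_{t'}\langle I\rangle$ do not match, or if one of their lengths lies outside $(1\pm\eta)p|I|$. The pair is \textit{$\Lambda$-bad at $a$} if some bad interval of length at least $\Lambda$ covers $a$. A cut $a\in[G,n-G]$ is \textit{typical} if
\begin{enumerate}
\item[(T1)] for each $\Lambda\in\{K,H\}$, the proportion of pairs that are $\Lambda$-bad at $a$ is at most $\theta_\Lambda$;
\item[(T2)] the empirical law of the $T$ rows of $R$, restricted to $(a-G,a+G]$, is within $\theta$ in total variation of the product Bernoulli$(p)$ law.
\end{enumerate}
The configuration is \textit{plausible} if $|N_t(a)-pa|\le n^{2/3}$ for all $t,a$, and any $W$ consecutive cuts in $[G,n-G]$ include at most $\eta W/\ell$ atypical ones.

The algorithm lists the strings of all plausible configurations that produce the observed traces. It outputs a longest common subsequence $y^-$ and a shortest common supersequence $y^+$ of the list. If the list is empty, it outputs empty strings.

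\section{Analysis of Reconstruction Algorithm}

We first show that $x$ is on the list, so that $y^-\preceq x\preceq y^+$.

\begin{lemma}\label{plausible}
The true configuration is plausible with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The condition on $N_t$ follows from Hoeffding's inequality. Fix $x$ and a window of $W$ cuts. We show that the window has too many atypical cuts with probability at most $3e^{-cWT}$, which suffices for a union bound.

By Lemma \ref{test}(i), an interval $I$ is bad for a given pair with probability at most $Ce^{-8\lambda|I|}$, where $C$ and $\lambda>0$ depend only on $q,\eta$. Disjoint intervals are bad independently. Let $Z$ count the cuts of the window at which the pair is $\Lambda$-bad. Take a minimal family of bad intervals of length at least $\Lambda$ covering these cuts, and keep either the odd- or the even-numbered ones. This gives disjoint bad intervals of total length at least $Z/4$. Hence, with $I$ ranging over intervals of length at least $\Lambda$ that cover a cut of the window,
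$$\EE e^{\lambda Z}\le\prod_I\bigl(1+Ce^{-4\lambda|I|}\bigr)\le e^{\gamma_\Lambda W},\qquad\gamma_\Lambda=\sum_{h\ge\Lambda}C(h+1)e^{-4\lambda h}.$$
Let $\bar Z$ be the mean of $Z$ over all pairs. As in Hoeffding's treatment of $U$-statistics \cite{hoeffding}, write $\bar Z$ as an average, over perfect matchings of the traces, of means of $T/2$ independent terms. Jensen's inequality gives $\EE e^{\lambda T\bar Z/2}\le e^{\gamma_\Lambda WT/2}$.

If more than $\eta W/(3\ell)$ cuts violate (T1) for this $\Lambda$, then $\bar Z>\theta_\Lambda\eta W/(3\ell)$. Since $\gamma_\Lambda$ decays exponentially and $\ell$ is linear in $K$, we can choose $K$ and then $H$ so that $\gamma_\Lambda\le\lambda\theta_\Lambda\eta/(6\ell)$ for both values of $\Lambda$. The event then has probability at most $e^{-cWT}$.

Each cut violates (T2) with probability at most $e^{-c'T}$, and these events are independent within a residue class modulo $2G$. By H\"older's inequality, the number $Z'$ of violations has $\EE\exp(c'TZ'/(2G))\le2^W$. So $\PP(Z'>\eta W/(3\ell))\le e^{-cWT}$ for large $T$.
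\end{proof}

It remains to show that the listed strings have much in common. The \textit{grid} is the set of multiples of $\ell'=(1+5\eta)\ell$ in $[n^{4/5},n-n^{4/5}]$. Let $V$ be one more independent trace of $x$, used only in the analysis. Fix a grid cut $i$. The following definitions refer to the true configuration.

The pair $(t,t')$ is \textit{$\Lambda$-confusing} if some substring of $U_t$ that begins at position $N_t(i)+1$ and has length at least $p\Lambda/2$ matches some substring of $U_{t'}$ that ends at position $N_{t'}(i)$.

A position $j\ge H$ of a string $u$ is a \textit{marker} if, for every $h\in[K,H]$, some suffix of $u(j-h,j]$ matches $V\langle(i-h,i]\rangle$. This depends on $u$ only through $u(j-H,j]$. Trace $t$ is \textit{clean} if it has no marker at distance between $H$ and $2G$ from $N_t(i)$. It is \textit{sharp} if $N_t(i)$ is a marker and there is none at distance between $K$ and $2G$ from it.

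Call $i$ \textit{good} if it is typical, the proportion of $\Lambda$-confusing pairs is at most $\theta_\Lambda$ for $\Lambda\in\{K,H\}$, all but $\theta_KT$ traces are sharp, and all but $\theta_HT$ are clean.

\begin{lemma}\label{good}
Each grid cut is good with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
A given pair is $\Lambda$-bad at $i$ with probability at most $Ce^{-c\Lambda}$. Given the retention variables, substrings that come from disjoint parts of $x$ are independent and uniform. So by Lemma \ref{test}(ii), a pair is $\Lambda$-confusing with probability at most $Ce^{-c\Lambda}$.

By Lemma \ref{test}(i), $N_t(i)$ is a marker with probability at least $1-Ce^{-cK}-o(1)$. Let $j=N_t(i)\pm s$ with $s\ge K$, and put $h=\min(s,H)$. No bit of $U_t(j-h,j]$ comes from $(i-h,i]$. Also $V\langle(i-h,i]\rangle$ has length at least $ph/2$, except with probability $e^{-ch}$. So $j$ is a marker with probability at most $Ce^{-ch}$. Summing over $s\le2G$, a trace fails to be sharp with probability at most $Ce^{-cK}+o(1)$, and fails to be clean with probability at most $Ce^{-cH}$.

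All these constants depend only on $q$ and $\eta$. Finally, (T2) holds with probability $1-o(1)$. Markov's inequality gives the lemma for large $K$ and $H$.
\end{proof}

From now on, assume that the true configuration $(x,R)$ is plausible. Let $(x',R')$ be any plausible configuration with the same traces; primes will refer to it. Let $\psi_t(i)$ be the least $a$ with $N'_t(a)=N_t(i)$. For cuts $i\le i'$,
\begin{equation}\label{psi}
U_t\langle(i,i']\rangle=U'_t\langle(\psi_t(i),\psi_t(i')]\rangle,\qquad|\psi_t(i)-i|\le2n^{2/3}/p.
\end{equation}
For a grid cut $i$, let $a_i$ be the lower median of the numbers $\psi_t(i)$. It is nondecreasing in $i$. Let $a_i^-\le a_i\le a_i^+$ be the nearest cuts that are typical for $(x',R')$, and put $e_i=a_i^+-a_i^-$. Then $e_i\le W$, and $e_i=0$ if $W=1$. The \textit{core} at $i$ is the string $x(i+\eta\ell,i+\ell-\eta\ell]$.

\begin{lemma}\label{rigid}
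Let $i$ be a good grid cut.
\begin{enumerate}
\item[(i)] For $\Lambda\in\{K,H\}$, all but $8\theta_\Lambda T$ indices $t$ satisfy $a_i^--\Lambda<\psi_t(i)<a_i^++\Lambda$.
\item[(ii)] If $i'>i$ is another good grid cut, then
$$(1-4\eta)(i'-i)\le a_{i'}^+-a_i^-\le(1+4\eta)(i'-i)+2(e_i+e_{i'})/p.$$
\item[(iii)] If $e_i=0$, then the core at $i$ is a substring of $x'(a_i,a_i+\ell]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At least half of the indices $t$ have $\psi_t(i)\le a_i^+$. Take such a $t$ and any $t'$ with $\psi_{t'}(i)\ge a_i^++\Lambda$. The interval $I=(\psi_t(i),\psi_{t'}(i)]$ covers $a_i^+$. The string $U'_t\langle I\rangle$ begins at position $N_t(i)+1$ of its trace, and $U'_{t'}\langle I\rangle$ ends at position $N_{t'}(i)$ of its trace. So the pair is $\Lambda$-bad at $a_i^+$ for $(x',R')$, or it is $\Lambda$-confusing. Hence there are at most $4\theta_\Lambda T$ such $t'$. The other side is symmetric.

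(ii) Call $t$ \textit{$\Lambda$-steady} at a cut if trace $t$ keeps $(1\pm\eta)p|I|$ bits of every interval $I$ of length at least $\Lambda$ covering that cut. By (T1), all but $\theta_\Lambda T$ indices are $\Lambda$-steady at a typical cut. So some $t$ is $K$-steady at $i$ for $R$, is $K$-steady at $a_i^-$ for $R'$, and satisfies (i) with $\Lambda=K$ at both $i$ and $i'$. Let $I=(a_i^-,a_{i'}^+]$. As $2K\le\eta p(i'-i)$, \eqref{psi} gives
$$(1-2\eta)p(i'-i)\le|U_t'\langle I\rangle|\le(1+2\eta)p(i'-i)+e_i+e_{i'}.$$
In particular $|I|\ge K$, so the middle term is $(1\pm\eta)p|I|$. This gives (ii).

(iii) Write $a=a_i$. For a string $u$, let $\Phi(u)$ be the $M$ bits after its first marker. Put $\Phi(u)=\bot$ if there is no marker or if fewer than $M$ bits follow the first one. We compare
$$P_t=U_t\langle(i-G,i+G]\rangle\quad\text{and}\quad P'_t=U'_t\langle(a-G,a+G]\rangle,$$
which are substrings of the same trace.

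All but $11\theta T$ indices $t$ are clean, are $H$-steady at $i$ for $R$ and at $a$ for $R'$, and have $|\psi_t(i)-a|<H$. For such $t$, both $P_t$ and $P'_t$ extend between $4H$ and $2G$ positions on each side of $N_t(i)$. So the markers of each are exactly the markers of $U_t$ at distance less than $H$ from $N_t(i)$. Thus $\Phi(P_t)=\Phi(P'_t)$, and every marker is followed by at least $M$ bits.

Keep $x,x',V$ fixed, and let $P,P'$ be fresh random traces of $x(i-G,i+G]$ and $x'(a-G,a+G]$. By (T2) for both configurations, the laws of $\Phi(P)$ and $\Phi(P')$ are within $13\theta$ in total variation. For each of $P,P'$, the probability of a first marker followed by fewer than $M$ bits is at most $12\theta$.

Let $S$ be the position in $x$ from which the first marker of $P$ comes. Pad $x$ with zeros on the right, and let $\mu$ be the law of $x(S,\infty)$, restricted to the event that a marker exists. Define $S'$ and $\mu'$ in the same way. The position $S$ is a stopping time for the retention variables, so the bits kept after it form a fresh trace of $x(S,\infty)$. Therefore $|\mu_q(w)-\mu'_q(w)|\le37\theta$ for $|w|\le M$, and Lemma \ref{invert} applies.

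After discarding $11\theta_KT$ more indices, we may also assume that $t$ is sharp, is $K$-steady at both cuts, and has $|\psi_t(i)-a|<K$. Then the first marker of $P_t$ and of $P_t'$ is at distance less than $2K$ from both $N_t(i)$ and $N'_t(a)$. So it comes from within $K'$ of $i$ in $x$, and from within $K'$ of $a$ in $x'$. By (T2), each of the events $|S-i|\le K'$ and $|S'-a|\le K'$ has probability at least $0.9$. The conclusion of Lemma \ref{invert} now forces
$$x(s,s+\ell]=x'(s',s'+\ell]\quad\text{for some $s,s'$ with }|s-i|\le K',\ |s'-a|\le K'.$$
Since $\eta\ell=2K'$, this gives (iii).
\end{proof}

In the next two proofs, the constants implied by $O(\cdot)$ depend only on $q$. Note that $(1-4\eta)\ell'\ge\ell$. So by Lemma \ref{rigid}, the cores at the good grid cuts with $e_i=0$ occur in $x'$ disjointly and in order.

\begin{proof}[Proof of Theorem \ref{upper}(a)]
Let $i_1<\dots<i_s$ be the good grid cuts. They do not depend on $(x',R')$. By Lemmas \ref{plausible} and \ref{good}, with probability at least $1-\delta$ the true configuration is plausible and $s\ell\ge(1-O(\eta/\delta))n$. Since $W=1$, every listed string contains all $s$ cores, disjointly and in order. Hence $|y^-|\ge(1-O(\eta/\delta))n$.

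In any listed string, the number of bits between the cores at $i_r$ and $i_{r+1}$ is at most
$$g_r=\lfloor(1+4\eta)(i_{r+1}-i_r)-(1-4\eta)\ell\rfloor.$$
By \eqref{psi}, at most $g_0=i_1+\lceil n^{3/4}\rceil$ bits precede the first core, and at most $g_s=n-i_s+\lceil n^{3/4}\rceil$ follow the last. Interleaving the cores with the strings $(01)^{g_r}$ therefore gives a common supersequence of the list. Since $\sum_rg_r=O(\eta/\delta)n$, we get $|y^+|\le(1+O(\eta/\delta))n$. Take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(b)]
Call a grid cut $i$ \textit{central} if it is at least $3n^{3/4}$ from both ends of the grid and, for every integer $r\ge1$, at most $\sqrt\eta\,r$ grid cuts within distance $r\ell'$ of $i$ are not good. A central cut is good. By Lemma \ref{good} and the Hardy--Littlewood maximal inequality, the expected proportion of grid cuts that are not central is $O(\sqrt\eta)$.

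We claim that for central $i$ and $D_0\le D\le2n^{3/4}$,
\begin{equation}\label{close}
d_e\bigl(x(i,i+D],\,x'(a_i,a_i+D]\bigr)=O(\sqrt\eta\,D),
\end{equation}
and likewise to the left of $i$ and $a_i$. Since $W\le\eta D$, Lemma \ref{rigid}(ii) gives $a_{i'}-a_i=i'-i+O(\eta D)$ for each good grid cut $i'\in[i,i+D]$. By plausibility, the maximal runs of atypical cuts that contain one of these $a_{i'}$ have $O(\eta D/\ell)$ cuts in total. By the lower bound in Lemma \ref{rigid}(ii), a run of $r$ cuts contains $a_{i'}$ for at most $1+2(r+1)/\ell\le2r$ good grid cuts $i'$. So all but $O(\sqrt\eta\,D/\ell)$ grid cuts $i'\in[i,i+D-\ell]$ are good and have $e_{i'}=0$. Their cores form a common subsequence of $x(i,i+D]$ and $x'(a_i,a_i+D+O(\eta D)]$ of length $(1-O(\sqrt\eta))D$. This proves \eqref{close}. The argument on the left is the same.

The common subsequence just found depends on $x'$. We next find one that does not. Fix a small $\tau>0$ with $1+\tau<2p$; this is where we use $q<1/2$. Put $D_r=(1+\tau)^rD_0$ and $I_r=(i+D_r,i+D_{r+1}]$. Let $r_*$ be the last index with $D_{r_*}\le n^{3/4}$.

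As $p^{2D_0}\ge T^{-1/2}$, with probability $1-o(1)$ some trace keeps all of $(i-D_0,i+D_0]$. Let $t$ be the first such trace. The choice of $t$ is independent of $x$ and of the retention variables outside that interval. For $r<r_*$, let $E_r$ be the event that some deletion of at most $\gamma|I_r|$ bits from $U_t\langle I_r\rangle$ gives a subsequence of $x[I_{r+1}]$. These two strings are independent, and $p>(1+\tau)/2$. So, as for \eqref{fit}, we have $\PP(E_r)\le Ce^{-c|I_r|}$ for a small $\gamma=\gamma(q,\tau)>0$. These bounds sum to $o(1)$.

Call $i$ \textit{usable} if it is central, $t$ exists, and none of the events $E_r$ or their mirror images to the left of $i$ occurs. This does not depend on $(x',R')$. With probability at least $1-\delta$, the true configuration is plausible and the proportion of unusable grid cuts is $O(\sqrt\eta/\delta)$.

Let $i$ be usable, and let $\eta$ be small in terms of $\gamma$ and $\tau$. We show by downward induction on $r\le r_*$ that
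$$\psi_t(i+D_r)\le a_i+D_{r+1}.$$
For $r=r_*$ this follows from \eqref{psi}. If it holds for $r+1$ but not for $r$, then \eqref{psi} gives
$$U_t\langle I_r\rangle\preceq x'(a_i+D_{r+1},a_i+D_{r+2}].$$
Removing prefixes of equal length from two strings of equal length does not increase $d_e$. So by \eqref{close}, the string on the right is within edit distance $O(\sqrt\eta\,D_{r+2})\le\gamma|I_r|$ of $x[I_{r+1}]$. Then $E_r$ occurs, a contradiction.

Thus $\psi_t(i+D_0)\le a_i+D_1$. In the same way, $\psi_t(i-D_0)\ge a_i-D_1-1$. Since trace $t$ keeps every bit of $(i-D_0,i+D_0]$,
$$x(i-D_0,i+D_0]\preceq x'(a_i-D_1-1,a_i+D_1].$$

Select usable cuts greedily from left to right, at distances at least $2(1+2\tau)D_0$ from each other. By Lemma \ref{rigid}(ii), consecutive selected cuts satisfy
$$a_{i'}-a_i\ge2(1-4\eta)(1+2\tau)D_0-2W\ge2D_1+2.$$
So the concatenation of the strings $x(i-D_0,i+D_0]$ over the selected cuts is a subsequence of every listed string. Each selection passes over at most $2(1+2\tau)D_0/\ell'$ usable cuts. Hence $|y^-|\ge(1-O(\tau)-O(\sqrt\eta/\delta))n$. Take $\tau$ and then $\eta$ small.
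\end{proof}

\section{An Application to Unbalanced Errors}\label{application}

We return to the setting of \cite{cp}, where errors of both kinds are allowed, and ask how rare one kind can be made. Write $u\preceq_sv$ if some deletion of at most $s$ bits from $u$ gives a subsequence of $v$.

\begin{theorem}
For all $q\in(0,1)$ and $\ep>0$, there is $c>0$ such that the following holds for every sufficiently small fixed $\gamma>0$. In cases \textup{(a)--(c)} of Theorem \ref{lower}, replace $n$ by $1/\gamma$ in the bounds on $T$, and replace $\preceq$ by $\preceq_{\gamma n}$. Then each event has probability $o(1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We may assume that $\ep$ is small and that $|y|\le2n$. Put $n_1=\lfloor\ep/(8\gamma)\rfloor$. Cut $x$ into $B=\lfloor n/n_1\rfloor$ segments of length $n_1$ and a remainder, and reveal the traces of each part separately.

Say that a string \textit{solves} a segment if it satisfies the event of Theorem \ref{lower} for that segment, with $\ep/4$ in place of $\ep$. Let $P_b$ be the maximum, over strings, of the conditional probability of solving segment $b$ given its traces. The $P_b$ are independent, and Theorem \ref{lower} gives $\EE P_b\le\exp(-n_1^{1/40})$.

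If the event in question occurs, then the embedding cuts $y$ into $B+1$ pieces, one for each part of $x$. At most $\gamma n$ segments are affected by the $\gamma n$ deletions. Let $s$ be the number of segments solved by their pieces. In cases (b) and (c),
$$(p_*+\ep)n\le|y|\le\gamma n+(1+s+\gamma n)n_1+(p_*+\ep/4)n.$$
In case (a),
$$(B-s-\gamma n)(3/2-\ep/4)n_1\le|y|\le(3/2-\ep)n.$$
Either way, $s\ge\ep B/4$ for large $n$. Given the traces, the segments are independent, and there are at most $(Cn_1)^B$ ways to cut $y$. A union bound over these and over the set of solved segments bounds the probability by
$$(2Cn_1)^B\exp\bigl(-\ep Bn_1^{1/40}/4\bigr).$$
For small $\gamma$ this is at most $e^{-B}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bvw}
A. Burudgunte, P. Valiant, H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

\bibitem{cdk}
D. Chakraborty, D. Das, R. Krauthgamer. Approximate trace reconstruction via median string (in average-case). arXiv:2107.09497, 2021.

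\bibitem{chase}
Z. Chase. New lower bounds for trace reconstruction. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021. arXiv:1905.03031.

\bibitem{cp}
Z. Chase, Y. Peres. Approximate trace reconstruction of random strings from a constant number of traces. arXiv:2107.06454, 2021.

\bibitem{smooth}
X. Chen, A. De, C. H. Lee, R. Servedio, S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. arXiv:2008.12386, 2020.

\bibitem{few}
X. Chen, A. De, C. H. Lee, R. Servedio, S. Sinha. Near-optimal average-case approximate trace reconstruction from few traces. arXiv:2107.11530, 2021.

\bibitem{one}
X. Chen, A. De, C. H. Lee, R. Servedio, S. Sinha. Approximate trace reconstruction from a single trace. arXiv:2211.03292, 2022.

\bibitem{drrs}
S. Davies, M. R\'acz, C. Rashtchian, B. Schiffer. Approximate trace reconstruction. arXiv:2012.06713, 2020.

\bibitem{hoeffding}
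W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{hppz}
N. Holden, R. Pemantle, Y. Peres, A. Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. \textit{Math. Stat. Learn.} 2:275--309, 2020.

\bibitem{jl}
T. Jiang, M. Li. On the approximation of shortest common supersequences and longest common subsequences. \textit{SIAM J. Comput.} 24:1122--1139, 1995.

\bibitem{lrw}
R. Li, W. Ren, Y. Wen. Expected length of the longest common subsequence of multiple strings. arXiv:2504.10425, 2025.

\bibitem{oai}
OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, September 2026.

\bibitem{pz}
Y. Peres, A. Zhai. Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. In \textit{FOCS 2017}, pages 228--239.

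\bibitem{rub}
I. Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. arXiv:2207.11489, 2022.

\end{thebibliography}
\end{document}
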